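# Maximizing Global Model Appeal without Saturation: Optimal Rates in Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** MaxFL (Cho et al., 2022) trains a federated model by minimizing an average of sigmoids of the client losses, and its convergence theorem bounds the gradient of this average. That gradient is small whenever the sigmoids saturate, even if nothing has been learned. We bound a stronger quantity: the weighted sum of client gradients, divided by the total sigmoid weight plus a regularizer $\epsilon\in(0,M]$. Suppose that in each of $T$ rounds, $m$ of the $M$ clients compute $\tau$ stochastic gradients of variance $\sigma_g^2$. For $L_s$-smooth losses, we make the expected squared norm of this quantity $O\big(\sqrt{\Gamma L_s\sigma_g^2/(m\tau T)}\big)$ up to lower-order terms, where $\Gamma=M^2\log(1+1/\epsilon)/(1+\epsilon)$. We prove a matching lower bound. The best earlier bound known to us has $(M/\epsilon)^4(L_s+L_c^2)$ in place of $\Gamma L_s$, where $L_c$ is the Lipschitz constant of the losses. For the original criterion, our result removes $L_c$ and the client sampling error from the leading term, and it needs neither Lipschitz continuity nor bounded dissimilarity.

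## 1 Introduction

In federated learning (FL), a client has little reason to keep participating if the shared model misses its own loss requirement. Cho, Jhunjhunwala, Li, Smith and Joshi [1] call the fraction of satisfied clients the *global model appeal*. They replace the indicator of an unsatisfied client by a sigmoid and obtain the MaxFL objective $\widetilde F$. Their main result, Theorem 3.1 of [1], assumes Lipschitz and smooth losses, bounded variance, and $(\beta,\kappa)$-bounded dissimilarity. It states that for large $T$ their solver satisfies

$$\min_{t}\mathbb E\|\nabla\widetilde F(w_t)\|^2=O\Big(\frac{\sigma_g^2}{\sqrt{m\tau T}}+\frac{\sigma_g^2}{\tau T}+\sqrt{\frac{\tau}{mT}}+\frac{\kappa^2+\beta^2}{T}\Big),\tag{1}$$

with $L_s$ and $L_c$ hidden in the constant.

We ask how fast one can converge when saturation does not count as progress, and whether the sigmoid structure allows faster rates than general FL methods give. Our contributions are as follows.

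- We give a solver with stateless clients that converges in *relative stationarity*, a criterion stronger than that of (1). Its round complexity is logarithmic in $1/\epsilon$, whereas earlier bounds give $\epsilon^{-4}$ (Theorem 3.1).
- For the criterion of (1), we obtain the leading term $\sqrt{L_s\sigma_g^2/(m\tau T)}$ from smoothness and bounded variance alone. For Lipschitz losses, a variant attains it with a bound that does not involve $M$ (Theorem 3.2).
- We show that the leading term is optimal for every $\epsilon$. For $\epsilon\le1$ the $1/T$ term is also optimal, up to a factor $\log 2M$ (Theorem 3.3).
- We show that a change of solver is needed, because (1) can fail for the original solver under partial participation (Appendix A).

Section 4 discusses earlier work and the techniques we borrow.

## 2 Problem Formulation

Client $k\in[M]$ has a loss $F_k:\mathbb R^d\to\mathbb R$ and a threshold $\rho_k$. With $\sigma(u)=1/(1+e^{-u})$, put

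$$u_k(w)=F_k(w)-\rho_k,\qquad q_k(w)=\sigma'(u_k(w)),\qquad \widetilde F(w)=\frac1M\sum_k\sigma(u_k(w)).$$

Then $\nabla\widetilde F=\frac1M\sum_kq_k\nabla F_k$, and $1-\widetilde F$ is the smoothed appeal. We say that $w$ *retains appeal* if $1-\widetilde F(w)\ge\frac13(1-\widetilde F(w_0))$, where $w_0$ is the initial model.

**Rounds.** We use the budget of [1]. In each round, $m$ clients are drawn uniformly without replacement, independently of the past. Each of them evaluates its loss exactly once and computes $\tau$ stochastic gradients. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants only.

**Definition 1 (Relative Stationarity).** For $\epsilon\in[0,M]$, let $\nu(w)=\sum_kq_k(w)+\epsilon$ and $\pi_k(w)=q_k(w)/\nu(w)$. The *relative gradient* is

$$\mathbf d_\epsilon(w)=\sum_k\pi_k(w)\nabla F_k(w).$$

Since $q_k\le1/4$,

$$\frac{\epsilon}{M}\|\mathbf d_\epsilon\|\le\|\nabla\widetilde F\|\le\frac54\|\mathbf d_\epsilon\|.\tag{2}$$

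Thus $\epsilon=M$ gives the criterion of (1) up to a constant, and smaller $\epsilon$ gives stronger criteria.

### 2.1 Why Relative Stationarity Matters

If $|u_k(w)|\ge D$ for all $k$, then $\|\nabla\widetilde F(w)\|\le L_ce^{-D}$. This holds even when no client is satisfied and all clients agree on a descent direction. The relative gradient stays large in this situation as long as $\sum_kq_k\ge\epsilon$.

The relative gradient is also native to MaxFL. With full participation and one exact local step, the solver of [1] moves along $-\mathbf d_\epsilon$, where $\epsilon$ is the constant in its adaptive learning rate.

## 3 Proposed Solver

The server estimates a linearization of each loss, keeps the sigmoid, and descends on the resulting model within a radius $r$. A client only receives a point and returns its loss and the mean of $\tau$ stochastic gradients there.

**Passes.** In a *pass of depth $p$*, the server has a list of $p$ points for each client. Whenever a client is drawn, it receives the next point on its list. The pass ends when all lists are exhausted.

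**Server descent.** Let $\varphi$ be $\ell$-smooth, with $\varphi(0)=0$ and $\ell\ge L_s$. The routine $\mathrm{Descend}(\varphi)$ runs gradient descent from $0$ with step size $1/\ell$. It stops when the gradient norm is at most $L_sr$, or when the path length reaches $r$, shortening the last step if necessary. It returns the last iterate $s^+$, the iterate $s^\circ$ of least gradient norm, and $\gamma=\|\nabla\varphi(s^\circ)\|$. This takes at most $1+\ell/L_s$ steps and no communication.

**Algorithm 1** (parameters $K,p,r$). For $t=0,\dots,K-1$:

1. Run a pass of depth $2p$ at $w_t$. It gives $u_k,q_k,\nu,\pi_k$ at $w_t$, and two independent means $g_k,g_k'$ of $p\tau$ stochastic gradients each.
2. Let $v_1,\dots,v_{\min(p,d)}$ be orthonormal leading eigenvectors of $\Sigma=\sum_k\pi_k(g_k-g_k')(g_k-g_k')^\top$, and let $P$ project onto their span. With $h=r/\sqrt p$, run a pass at the points $w_t+hv_j$ and set
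$$a_k=(I-P)g_k+\sum_j\frac{F_k(w_t+hv_j)-F_k(w_t)}{h}\,v_j.$$
3. With $\chi(z)=\max\{-1,\min\{1,z\}\}$, compute $(s_t^+,s_t^\circ,\gamma_t)=\mathrm{Descend}(\varphi_t)$ for
$$\varphi_t(s)=\frac1\nu\sum_k\int_0^{\langle a_k,s\rangle}\sigma'(u_k+\chi(z))\,dz,\qquad \ell=L_s+e\sum_k\pi_k\|a_k\|^2.$$
4. Run a pass of depth 1 at $w_t+s_t^+$. Let $w_{t+1}$ be whichever of $w_t$ and $w_t+s_t^+$ has smaller $\widetilde F$.

*Output.* Draw $\hat t$ uniformly from the $\lceil K/2\rceil$ indices with the smallest $\gamma_t$, and return $\hat w=w_{\hat t}+s^\circ_{\hat t}$. If $K=0$ or the $T$ rounds run out, return $w_0$.

**Role of Step 2.** The weights in $\nabla\varphi_t$ depend on the noisy vectors $a_k$, so noise concentrated in a few shared directions need not average out over clients. Step 2 finds these directions and measures them with exact loss values.

### 3.1 Convergence Properties

**Assumption 3.1 (Smoothness).** Each $\nabla F_k$ is $L_s$-Lipschitz, with $L_s>0$.

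**Assumption 3.2 (Bounded Variance).** Stochastic gradients use fresh independent samples, are unbiased, and have variance at most $\sigma_g^2$.

**Assumption 3.3 (Continuity).** Each $F_k$ is $L_c$-Lipschitz.

All three are assumed in [1]. For $\epsilon\in(0,M]$, define

$$\Lambda=M\log(1+1/\epsilon),\qquad \Gamma=\frac{M\Lambda}{1+\epsilon}.$$

We always have $\Lambda\ge\log2$. For $\epsilon=M$ we have $\Gamma\le\Lambda\le1$.

**Theorem 3.1 (Convergence in Relative Stationarity).** Let Assumptions 3.1 and 3.2 hold, and let $G>0$. Suppose that either

- (i) $\epsilon\in(0,M]$ and Assumption 3.3 holds with $L_c=G$, or
- (ii) $\epsilon=M$ and $\max_k\|\nabla F_k(w_0)\|\le G$.

For every $T$, Algorithm 1 with the parameters in (7) returns a model that retains appeal and satisfies

$$\mathbb E\|\mathbf d_\epsilon(\hat w)\|^2\lesssim\mathcal E_T+\frac{G^2}{L_s^2}\mathcal E_T^2,$$

where

$$\mathcal E_T=\sqrt{\frac{\Gamma L_s\sigma_g^2}{m\tau T}}+\Big(\frac{M\Lambda L_s\sigma_g}{m\sqrt\tau\,T}\Big)^{2/3}+\frac{M\Lambda L_s\log 2M}{mT}.$$

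By (2), case (ii) gives

$$\mathbb E\|\nabla\widetilde F(\hat w)\|^2\lesssim\sqrt{\frac{L_s\sigma_g^2}{m\tau T}}+O(T^{-2/3}),$$

although $\widetilde F$ need not be globally smooth in that case. The term $\sqrt{\tau/(mT)}$ of (1) is absent.

**Removing the regularizer.** In case (i), suppose that $F_k\ge0$, $\rho_k\le D$ and $F_k(w_0)\le\rho_k+D$ for all $k$, with $D\ge0$. Then $q_k\ge\sigma(-D)(1-\sigma(u_k))$ and $1-\widetilde F(w_0)\ge\sigma(-D)$. Since $\hat w$ retains appeal, $\sum_kq_k(\hat w)\ge Me^{-2D}/12$. The choice $\epsilon=Me^{-2D}$ therefore gives

$$\|\mathbf d_0(\hat w)\|\le13\|\mathbf d_\epsilon(\hat w)\|,\qquad\Gamma\le M^2(1+2D).$$

So the fully normalized gradient becomes small in a number of rounds that is linear in $D$. Converting a bound on $\nabla\widetilde F$ through (2) would cost a factor $e^{8D}$.

Algorithm 1 visits every client and stores $O(Md)$ numbers at the server. For the criterion of (1), both can be avoided.

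**Theorem 3.2 (A Bound Independent of $M$).** Let Assumptions 3.1–3.3 hold, let $\tau\ge2$, and allow two loss evaluations per selected client. There is a solver that keeps no per-client state and, for $T\ge T_0(L_s,L_c,\sigma_g)$, satisfies

$$\mathbb E\|\nabla\widetilde F(\hat w)\|^2\lesssim\sqrt{\frac{L_s\sigma_g^2}{m\tau T}}+\Big(\frac{L_c(L_s+L_c^2)}{mT}\Big)^{2/3}+\frac{L_s}{T}.$$

The lower bound allows randomization, adaptive local steps, unlimited memory, and two loss evaluations per selected client. We call an algorithm *bounded* if its queries and output stay within some distance $R$ of $w_0$. The radius $R$ may depend on all parameters except the dimension. Both of our solvers are bounded.

**Theorem 3.3 (Lower Bound).** There are absolute constants $c,C>0$ with the following property. Let $M\ge2$, $\epsilon\in(0,M]$ and $L_c\ge C\sqrt{L_s\Lambda}$, and let $T$ be sufficiently large. For every bounded algorithm there is an instance satisfying Assumptions 3.1–3.3, with nonnegative losses, on which the following holds with probability at least $1/2$: either $\hat w$ does not retain appeal, or

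$$\|\mathbf d_\epsilon(\hat w)\|^2\ge c\Big(\sqrt{\frac{\Gamma L_s\sigma_g^2}{m\tau T}}+\frac{\Gamma L_s}{mT}\Big).$$

For $\epsilon=M$, the first alternative can be omitted.

Hence the leading terms of Theorems 3.1 and 3.2 are optimal. For $\epsilon\le1$ we have $M\Lambda\le2\Gamma$, so the middle term of $\mathcal E_T$ is dominated by the sum of the other two. In that range the whole rate is optimal for large $T$, up to the factor $\log 2M$ on the last term. The proofs are in Appendices B and C.

## 4 Related Work

### 4.1 Non-convex FL with Partial Participation

General FL methods apply to the functions $\sigma(u_k)$, which are $O(L_s+L_c^2)$-smooth under Assumption 3.3. Recent bounds for FedAvg keep a client sampling term of order $T^{-1/2}$ [2]. Mime [3] and CE-LSGD [4] reduce it to $T^{-2/3}$ when the individual sample losses are smooth.

Without that extra assumption, the best bound known to us is for SCAFFOLD-M [5], a momentum version of SCAFFOLD [6] with stateful clients. On MaxFL it gives

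$$\mathbb E\|\nabla\widetilde F(\hat w)\|^2\lesssim\sqrt{\frac{(L_s+L_c^2)\sigma_g^2}{m\tau T}}+\frac{L_s+L_c^2}{T}\Big(1+\frac{M^{2/3}}m\Big).$$

The table compares the coefficients of $\sigma_g^2/(m\tau T)$ under the square root.

| Criterion | SCAFFOLD-M, using (2) | This paper (upper and lower bound) |
|---|---|---|
| $\nabla\widetilde F$ | $L_s+L_c^2$ | $L_s$ |
| $\mathbf d_\epsilon$, $1\le\epsilon\le M$ | $(M/\epsilon)^4(L_s+L_c^2)$ | $(M/\epsilon)^2L_s$ |
| $\mathbf d_\epsilon$, $\epsilon\le1$ | $(M/\epsilon)^4(L_s+L_c^2)$ | $M^2\log(e/\epsilon)\,L_s$ |

The lower-order terms of Theorem 3.1 grow faster in $M$ than those of [5], so [5] can be better when the noise is small or $T$ is moderate.

For $M=1$, the removal of $L_c$ from the leading term also follows from the theory of $(L_0,L_1)$-smooth functions [7]. That property is not preserved by averaging over clients.

### 4.2 Techniques

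Linearizing the inner function of a composition is the Gauss–Newton, or prox-linear, idea. Its stochastic versions [8, 9] treat convex outer functions and bound a proximal gradient mapping. Correcting a gradient estimate by directional derivatives appears in SEGA [10]. The gradient estimator behind Theorem 3.2 is a form of nested, tree-based variance reduction [11, 12].

Our lower bound uses the zero-chains of Carmon et al. [13], the probabilistic revelation of Arjevani et al. [14], and the odd–even splitting of Arjevani and Shamir [15]. The bias in Appendix A is a form of objective inconsistency [16].

The ingredients we add are the uniform error bound of Lemma B.2, the integrality potential of Lemma B.4, and the relay of client groups in Appendix C.

## 5 Concluding Remarks

The MaxFL objective can be optimized to relative stationarity at a cost logarithmic in $1/\epsilon$, and the Lipschitz constant of the losses does not enter the optimal leading term. We have not determined the optimal lower-order terms for $\epsilon\gg1$. Our lower bound is an oracle bound in high dimension, and it leaves open the range $L_c\ll\sqrt{L_s\Lambda}$. We report no experiments.

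## References

1. Y. J. Cho, D. Jhunjhunwala, T. Li, V. Smith, G. Joshi. Maximizing global model appeal in federated learning. arXiv:2205.14840.
2. Z. Wang, K. Huang, K. H. Johansson, S. Pu. On federated averaging with partial participation under a general variance condition. arXiv:2611.14239.
3. S. P. Karimireddy et al. Mime: Mimicking centralized stochastic algorithms in federated learning. arXiv:2008.03606.
4. K. K. Patel, L. Wang, B. Woodworth, B. Bullins, N. Srebro. Towards optimal communication complexity in distributed non-convex optimization. NeurIPS 2022.
5. Z. Cheng, X. Huang, P. Wu, K. Yuan. Momentum benefits non-IID federated learning simply and provably. ICLR 2024.
6. S. P. Karimireddy et al. SCAFFOLD: Stochastic controlled averaging for federated learning. ICML 2020.
7. Y. Liang, L. Luo. On the complexity of finding stationary points in stochastic $(L_0,L_1)$-smooth nonconvex optimization. arXiv:2610.21692.
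8. Q. Tran-Dinh, N. H. Pham, L. M. Nguyen. Stochastic Gauss–Newton algorithms for nonconvex compositional optimization. arXiv:2002.07290.
9. J. Zhang, L. Xiao. Stochastic variance-reduced prox-linear algorithms for nonconvex composite optimization. arXiv:2004.04357.
10. F. Hanzely, K. Mishchenko, P. Richtárik. SEGA: Variance reduction via gradient sketching. NeurIPS 2018.
11. D. Zhou, P. Xu, Q. Gu. Stochastic nested variance reduction for nonconvex optimization. NeurIPS 2018.
12. R. Arora et al. Faster rates of convergence to stationary points in differentially private optimization. ICML 2023.
13. Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. Mathematical Programming, 2020.
14. Y. Arjevani et al. Lower bounds for non-convex stochastic optimization. Mathematical Programming, 2023.
15. Y. Arjevani, O. Shamir. Communication complexity of distributed convex learning and optimization. NeurIPS 2015.
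16. J. Wang, Q. Liu, H. Liang, G. Joshi, H. V. Poor. Tackling the objective inconsistency problem in heterogeneous federated optimization. NeurIPS 2020.
17. M. Ledoux, M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

## A Toy Example: Bias of the Original Solver

Take $M=2$, $m=\tau=d=1$ and exact gradients. With the learning rates prescribed for (1), the solver of [1] draws $k$ uniformly and updates

$$w\leftarrow w-\eta\,\frac{q_k(w)}{q_k(w)+\epsilon}F_k'(w),\qquad\eta=T^{-1/2}.$$

**Proposition A.1.** For every fixed $\epsilon>0$ there is an instance satisfying all assumptions of [1] with $\liminf_{T\to\infty}\min_t\mathbb E\,\widetilde F'(w_t)^2>0$.

*Proof.* On $[-1,1]$ let $F_1=\frac\mu2(w-1)^2$ and $F_2=\frac\mu2(w+1)^2$, where $0<\mu\le1$. Extend both by their tangent lines, and set $\rho_1=0$ and $\rho_2=\log3$. The losses are smooth and Lipschitz, so their dissimilarity is bounded. Both updates preserve $[-1,1]$.

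The mean update is $-\eta V$, where $V=\frac12\sum_k\frac{q_k}{q_k+\epsilon}F_k'$. As $\mu\to0$, we have $q_1\to1/4$ and $q_2\to3/16$ in $C^1[-1,1]$. Hence $V/\mu$ and $\widetilde F'/\mu$ converge in $C^1$ to increasing affine functions, whose zeros are $2\epsilon/(3+14\epsilon)$ and $1/7$ respectively.

These zeros differ. We can therefore fix a small $\mu$ such that $V'\ge c>0$ on $[-1,1]$ and the zero $w^*$ of $V$ has $\widetilde F'(w^*)\ne0$. Start at $w_0=w^*$. Then

$$\mathbb E(w_{t+1}-w^*)^2\le(1-2c\eta)\,\mathbb E(w_t-w^*)^2+4\mu^2\eta^2 .$$

So $\sup_t\mathbb E(w_t-w^*)^2=O(\eta)$, and $\mathbb E\,\widetilde F'(w_t)^2\to\widetilde F'(w^*)^2>0$ uniformly in $t$. ∎

## B Convergence Proof

Write $L=L_s$ and $v=\sigma_g^2/\tau$. For a real random variable $X$, let $\|X\|_2=(\mathbb EX^2)^{1/2}$. Since $|\sigma''|\le\sigma'$,

$$e^{-1}\sigma'(u)\le\sigma'(u+z)\le e\,\sigma'(u)\quad\text{and}\quad|\sigma''(u+z)|\le e\,\sigma'(u)\qquad\text{for }|z|\le1.\tag{3}$$

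In particular, the model $\varphi_t$ of Algorithm 1 is $\ell$-smooth.

### B.1 Preliminaries

**Lemma B.1 (Descent and Output Rule).** For $0\le t<K$, let $(s_t^+,s_t^\circ,\gamma_t)=\mathrm{Descend}(\varphi_t)$. Let $\Phi_t$ be $C^1$ functions, and put

$$\mathrm{err}_t=\sup_{\|s\|\le r}\|\nabla\varphi_t(s)-\nabla\Phi_t(w_t+s)\|.$$

Suppose that $\sum_t[\Phi_t(w_t)-\Phi_t(w_t+s_t^+)]\le\Delta$ almost surely, for a constant $\Delta\geq0$. Then the output rule of Algorithm 1 gives

$$\mathbb E\|\nabla\Phi_{\hat t}(\hat w)\|^2\lesssim L^2r^2+\frac{\Delta^2}{K^2r^2}+\max_t\mathbb E\,\mathrm{err}_t^2 .$$

*Proof.* A step of Descend of length $z$ lowers $\varphi_t$ by at least $z\gamma_t/2$. Under either stopping rule, therefore,

$$\gamma_t\le Lr-\frac2r\varphi_t(s_t^+)\le Lr+2\,\mathrm{err}_t+\frac2r\big[\Phi_t(w_t)-\Phi_t(w_t+s_t^+)\big].$$

At least $K/2$ indices have $\gamma_t\ge\gamma_{\hat t}$, so

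$$\gamma_{\hat t}\le\frac2K\sum_t\gamma_t\le2Lr+\frac4K\sum_t\mathrm{err}_t+\frac{4\Delta}{Kr}.$$

Given the run, each index is chosen with probability at most $2/K$. Hence $\mathbb E\,\mathrm{err}_{\hat t}^2\le\frac2K\sum_t\mathbb E\,\mathrm{err}_t^2$. The claim follows from $\|\nabla\Phi_{\hat t}(\hat w)\|\le\gamma_{\hat t}+\mathrm{err}_{\hat t}$. ∎

The next three lemmas concern Algorithm 1 run without a limit on the number of rounds.

**Lemma B.2 (Uniform Error of the Linearizations).** Let $\theta_t=\sup_{\|x\|\le1}\sum_k\pi_k|\langle x,a_k-\nabla F_k(w_t)\rangle|$. Then

$$\mathbb E\theta_t^2\lesssim\frac{v}{p(1+\epsilon)}+\frac v{p^2}+L^2r^2 .$$

*Proof.* Let $Y_k$ be independent square-integrable vectors and let $\varsigma_k$ be independent random signs. Suprema are over $\|x\|\le1$. Symmetrization and contraction [17, Lemma 6.3 and Theorem 4.12], applied with the convex function $z\mapsto z^2$, give

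$$\begin{aligned}\Big\|\sup_x\Big|\sum_k\big(|\langle x,Y_k\rangle|-\mathbb E|\langle x,Y_k\rangle|\big)\Big|\Big\|_2&\le2\Big\|\sup_x\Big|\sum_k\varsigma_k|\langle x,Y_k\rangle|\Big|\Big\|_2\\&\le4\Big\|\sup_x\Big|\sum_k\varsigma_k\langle x,Y_k\rangle\Big|\Big\|_2=4\Big(\sum_k\mathbb E\|Y_k\|^2\Big)^{1/2}.\end{aligned}\tag{4}$$

Condition on the history before iteration $t$, which fixes the $\pi_k$. Let $\xi_k=g_k-\nabla F_k(w_t)$ and $\zeta_k=g_k-g_k'$. Their second moments are at most $v/p$ and $2v/p$. By Jensen's inequality, $\mathbb E|\langle x,\xi_k\rangle|\le\mathbb E|\langle x,\zeta_k\rangle|$ for each fixed $x$. Also $\sum_k\pi_k\le1$ and $\pi_k\le q_k/(q_k+\epsilon)\le1/(1+\epsilon)$, so $\sum_k\pi_k^2\le1/(1+\epsilon)$.

Apply (4) to $\pi_k\xi_k$ and to $\pi_k\zeta_k$. Simultaneously for all $\|x\|\le1$, we obtain

$$\sum_k\pi_k|\langle x,\xi_k\rangle|\le\sum_k\pi_k|\langle x,\zeta_k\rangle|+W,\qquad \|W\|_2\le10\sqrt{\frac{v}{p(1+\epsilon)}}.$$

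Because this bound is uniform, it applies on the random subspace $\ker P$. There, Cauchy–Schwarz gives

$$\sum_k\pi_k|\langle x,\zeta_k\rangle|\le\sqrt{x^\top\Sigma x}\le\sqrt{\operatorname{tr}\Sigma/p},\qquad\text{with }\ \mathbb E\operatorname{tr}\Sigma\le2v/p.$$

Each finite difference has error at most $Lh/2$. So $a_k-\nabla F_k(w_t)$ differs from $(I-P)\xi_k$ by at most $\sqrt p\,Lh/2=Lr/2$. Therefore $\theta_t\le W+\sqrt{\operatorname{tr}\Sigma/p}+Lr/2$. ∎

The remaining two lemmas assume

$$\|\nabla F_k(w)\|\le1/r\quad\text{for all }k\text{ and all }\|w-w_0\|\le Kr.\tag{5}$$

This ball contains the ball of radius $r$ around each $w_t$ with $t<K$. On each of these smaller balls, $u_k$ differs from $u_k(w_t)$ by at most 1. Set $\Phi_t=M\widetilde F/\nu(w_t)$.

**Lemma B.3 (Model Error).** Under (5), $\mathrm{err}_t\le6\theta_t+5Lr$.

*Proof.* Write $w=w_t$, fix $\|s\|\le r$, and let $\hat q_k=\sigma'(u_k+\chi(\langle a_k,s\rangle))$. Then

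$$\nabla\varphi_t(s)-\nabla\Phi_t(w+s)=\frac1\nu\sum_k\hat q_k\big(a_k-\nabla F_k(w+s)\big)+\frac1\nu\sum_k\big(\hat q_k-q_k(w+s)\big)\nabla F_k(w+s).$$

By (3), $\hat q_k\le eq_k$, so the first term has norm at most $e(\theta_t+Lr)$. The increment $F_k(w+s)-F_k(w)$ lies in $[-1,1]$ and $\chi$ is 1-Lipschitz. Hence (3) and smoothness give

$$|\hat q_k-q_k(w+s)|\le eq_k\big(|\langle a_k-\nabla F_k(w),s\rangle|+Lr^2/2\big).$$

By (5), the second term has norm at most $e(\theta_t+Lr/2)$. ∎

**Lemma B.4 (Integrality Potential).** Under (5), $\sum_t[\Phi_t(w_t)-\Phi_t(w_t+s_t^+)]\le4e\Lambda$.

*Proof.* Let $H=M\widetilde F$. For $z\in[0,1]$ we have $z(1-z)\ge\frac12\operatorname{dist}(z,\mathbb Z)$. The distance to $\mathbb Z$ is subadditive, so

$$\nu(w)\ge\epsilon+\tfrac12\operatorname{dist}(H(w),\mathbb Z)\quad\text{for all }w.\tag{6}$$

Every $y\in[H(w_{t+1}),H(w_t)]$ is a value of $H$ on the segment from $w_t$ to $w_{t+1}$. On that segment $\nu\le e\nu(w_t)$ by (3). Thus (6) gives $e\nu(w_t)\ge\epsilon+\frac12\operatorname{dist}(y,\mathbb Z)$.

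By Step 4, $H(w_{t+1})\le H(w_t+s_t^+)$, and the intervals $[H(w_{t+1}),H(w_t)]$ have disjoint interiors. The sum in the lemma is therefore at most

$$\sum_t\frac{H(w_t)-H(w_{t+1})}{\nu(w_t)}\le e\int_0^M\frac{dy}{\epsilon+\frac12\operatorname{dist}(y,\mathbb Z)}=4eM\log\Big(1+\frac1{4\epsilon}\Big).\qquad∎$$

### B.2 Proof of Theorem 3.1

Let $V=mT/M$ and $Z=L\Lambda/V$, so that $\mathcal E_T=\sqrt{Zv/(1+\epsilon)}+Z^{2/3}v^{1/3}+Z\log2M$. Choose

$$p=\Big\lceil\max\Big\{1,\sqrt{\tfrac{v}{(1+\epsilon)Z}},\big(\tfrac vZ\big)^{1/3}\Big\}\Big\rceil,\quad K=\Big\lfloor\frac{V}{8(p+\log M)}\Big\rfloor,\quad r=\min\Big\{\sqrt{\tfrac{\Lambda}{2LK}},\tfrac1{2G}\Big\}.\tag{7}$$

Then

$$Z(p+\log M)+\frac v{p(1+\epsilon)}+\frac v{p^2}\lesssim\mathcal E_T.\tag{8}$$

If $K=0$, then (8) gives $L\lesssim L\Lambda\lesssim\mathcal E_T$, and the theorem follows from $\|\mathbf d_\epsilon(w_0)\|\le G$. Assume now that $K\ge1$. Then (8) gives $L\Lambda/K\lesssim\mathcal E_T$.

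**Condition (5).** In case (i) it holds because $r\le1/(2G)$. In case (ii), gradients on the ball have norm at most $G+LKr$, and $r(G+LKr)\le\frac12+\frac\Lambda2\le1$.

**Accuracy.** By (3), $\nu(\hat w)\ge\nu(w_{\hat t})/e$, so $\|\mathbf d_\epsilon(\hat w)\|\le e\|\nabla\Phi_{\hat t}(\hat w)\|$. For the run without a round limit, Lemmas B.1–B.4 and (8) give

$$\mathbb E\|\mathbf d_\epsilon(\hat w)\|^2\lesssim\frac{L\Lambda}K+\frac{G^2\Lambda^2}{K^2}+\frac v{p(1+\epsilon)}+\frac v{p^2}\lesssim\mathcal E_T+\frac{G^2}{L^2}\mathcal E_T^2 .$$

**Number of rounds.** Let $a=m/M$. The waiting time $X$ for a given client is geometric with parameter $a$, and

$$\mathbb Ee^{aX/2}=\frac{a}{e^{-a/2}-1+a}\le2.$$

The duration $Y$ of a pass of depth $p'$ is a maximum of $M$ sums, each of $p'$ independent waiting times. Hence $\mathbb Ee^{aY/2}\le M2^{p'}$. There are $3K$ passes, with independent durations and total depth at most $K(3p+1)$. By Markov's inequality, they exceed $T$ rounds with probability at most

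$$M^{3K}2^{K(3p+1)}e^{-V/2}\le e^{-K}.$$

Returning $w_0$ on this event adds at most $G^2e^{-K}\lesssim G^2\Lambda^2/K^2$ to the bound.

**Appeal.** We have $\widetilde F(w_{\hat t})\le\widetilde F(w_0)$. Each $u_k$ changes by at most 1 between $w_{\hat t}$ and $\hat w$, and $1-\sigma(u+1)\ge(1-\sigma(u))/e$. So $\hat w$ retains appeal. ∎

### B.3 Proof of Theorem 3.2

Let $G=L_c$, $\bar L=L+G^2$ and $\bar v=3v$. Each $\sigma(u_k)$ is $\bar L$-smooth, and its gradient has norm at most $G/4$. Let $\hat g_k(w)$ denote a mean of $\lfloor\tau/2\rfloor$ fresh stochastic gradients. Its variance is at most $\bar v$, and a client can compute two such means in a round. Put $X_k(w)=q_k(w)\hat g_k(w)$.

Fix a positive $\delta\le\min\{L^2/(G\bar L),\,L/\sqrt{\bar v},\,\sqrt L\}$ and set

$$r=\frac\delta L,\qquad K=\Big\lceil\frac L{\delta^2}\Big\rceil,\qquad n=\Big\lceil\frac1m\Big(\frac{\bar v}{\delta^2}+\frac{G\bar L}{L\delta}\Big)\Big\rceil.$$

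At iteration $t$, the server runs Descend on $\varphi_t(s)=\langle b_t,s\rangle+\frac12s^\top\hat A_ts$ and sets $w_{t+1}=w_t+s_t^+$. It uses the output rule of Algorithm 1. We now define $\hat A_t$ and $b_t$. All averages are over the clients selected in fresh rounds. Sampling without replacement does not increase their variance.

**Curvature.** Let $A(w)=\frac1M\sum_k\sigma''(u_k)\nabla F_k\nabla F_k^\top$. Since $|\sigma''|,|\sigma'''|\le1$, for $\|s\|\le r$ we have

$$\big|q_k(w+s)-q_k(w)-\sigma''(u_k(w))\langle\nabla F_k(w),s\rangle\big|\le\bar Lr^2.$$

Consequently,

$$\|\nabla\widetilde F(w+s)-\nabla\widetilde F(w)-A(w)s\|\le Lr+G\bar Lr^2\le2\delta.$$

Let $\hat A_t$ be the average, over $n$ rounds, of the symmetric part of $\sigma''(u_k)\hat g_k\hat g_k'^\top$ at $w_t$, where $\hat g_k'$ is an independent copy of $\hat g_k$. This estimate is unbiased, and

$$r^2\,\mathbb E\|\hat A_t-A(w_t)\|_F^2\le\frac{\delta^2(G^2+\bar v)^2}{L^2mn}\le2\delta^2 .$$

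The last step uses $\bar v^2/L^2\le\bar v/\delta^2$ and $G^4/L^2\le G\bar L/(L\delta)$.

**Gradient.** Let $b_0$ be the average of $X_k(w_0)$ over $Kn$ rounds. Its variance is at most $(G^2+\bar v)/(mKn)\le\delta^2$, because $G\delta\le\bar L$. For $j\ge0$ put

$$\mu_j=\min\Big\{\frac{2^j\bar Lr}G,\frac G{2^j\bar Lr}\Big\},\qquad\omega_j=2^{-j/2}+\sqrt{\mu_j},\qquad n_j=\lceil n2^j\omega_j\rceil.$$

Summing geometric series gives $\sum_j\omega_j\lesssim1$.

For $t\ge1$, let $2^j$ be the largest power of two dividing $t$. Define $b_t$ as $b_{t-2^j}$ plus the average of $X_k(w_t)-X_k(w_{t-2^j})$ over $n_j$ rounds. This increment is conditionally unbiased, with variance at most

$$\frac{\min\{2^j\bar Lr,G\}^2+2\bar v}{mn_j}=\frac{2^j\bar LrG\mu_j+2\bar v}{mn_j}\le2\delta^2\omega_j .$$

Unrolling the recursion expresses $b_t-\nabla\widetilde F(w_t)$ as the error of $b_0$ plus martingale differences with distinct values of $j$. Hence $\mathbb E\|b_t-\nabla\widetilde F(w_t)\|^2\lesssim\delta^2$.

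**Conclusion.** With $\Phi_t=\widetilde F$, these estimates give $\mathbb E\,\mathrm{err}_t^2\lesssim\delta^2$. Lemma B.1 applies with $\Delta=1$ and yields $\mathbb E\|\nabla\widetilde F(\hat w)\|^2\lesssim\delta^2$.

Level $j$ is used at most $K/2^j$ times, and $n_j\le2n2^j\omega_j$. The number of rounds is thus at most a constant times

$$Kn\lesssim\frac L{\delta^2}+\frac{L\bar v}{m\delta^4}+\frac{G\bar L}{m\delta^3}.$$

Take $\delta^2$ to be a large absolute constant times the right side of Theorem 3.2. Then at most $T$ rounds are used, and $\delta$ is admissible once $T\ge T_0(L_s,L_c,\sigma_g)$. ∎

## C Proof of Theorem 3.3

All clients share a function that counts the completed coordinates of a chain. Groups of clients cross their thresholds one after another as this count grows. Only groups near their thresholds can reveal the next coordinate.

### C.1 The Instance

Take $w_0=0$ and put

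$$b=\max\{2,\lceil\epsilon\rceil\},\qquad J=\lfloor M/b\rfloor,\qquad B=\log(e+1/\epsilon).$$

Then $b\asymp1+\epsilon$ and $JB\asymp\Lambda$. If $\epsilon=M$, then $J=1$. Let $N=Jn$, where the integer $n$ is chosen in (11) and tends to infinity with $T$. Below, $o(1)$ refers to this limit.

Split the clients into $J$ groups with sizes in $[b,2b]$. Give the groups the centers $1-J,3-J,\dots,J-1$, and let $y_k$ be the center of client $k$. Label each client odd or even, so that each label covers at least a third of every group.

Define $\alpha$ by $\alpha(0)=0$ and

$$\alpha'(t)=\begin{cases}(1-|t-2|)_+,&t\ge0,\\ \min\{1,(-t-1)_+\},&t<0,\ J\ge2,\\ (1-|t+2|)_+,&t<0,\ J=1.\end{cases}$$

Then $\alpha\le1$, $\alpha$ vanishes on $[-1,1]$, and $\alpha'$ is 1-Lipschitz with values in $[0,1]$. Fix three smooth functions:

- $\psi:\mathbb R\to[0,1]$, equal to 0 for $|t|\le\frac32$ and to 1 for $|t|\ge\frac52$;
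- $\omega$, equal to $\frac52-t$ for $|t|\le\frac32$ and to 0 for $|t|\ge\frac52$;
- $\beta:\mathbb R\to[0,1]$, equal to 1 for $|t|\le4$ and to 0 for $|t|\ge5$.

For $x\in\mathbb R^N$, with the convention $x_0=3$, let

$$S=\sum_{i=1}^N\alpha(x_i),\qquad y=S/n,\qquad z_i=\psi(x_{i-1})\,\omega(x_i).$$

Let $I_k$ be the set of $i\in[N]$ that have the parity of client $k$ and satisfy $i\le n(y_k+5)$. Set

$$\ell_k=\Big(1+\sum_{i\in I_k}z_i^2\Big)^{1/2},\qquad h_k=N-S+\kappa\,\beta(y-y_k)\,\ell_k\ge0 .$$

The functions $z_i$ with $i\in I_k$ depend on disjoint pairs of coordinates. Hence $\|\nabla\ell_k\|\le C_1$, $\|\nabla^2\ell_k\|\le C_1$ and $\ell_k\le C_1\sqrt N$ for an absolute constant $C_1$. Take $\kappa=1/(8C_1)$. Uniformly in $x$,

$$\nabla h_k=-(1+o(1))\nabla S+\kappa\,\beta(y-y_k)\nabla\ell_k .\tag{9}$$

We have $\|\nabla S\|\le\sqrt N$, and $\nabla S$ is 1-Lipschitz. The second derivative of $h_k$ exists almost everywhere, and its terms containing $\beta'$ or $\beta''$ are $O(\sqrt N/n+N^{3/2}/n^2)=o(1)$. So for large $n$, the function $h_k$ is 2-smooth and $2\sqrt N$-Lipschitz.

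Let $U\in\mathbb R^{d\times N}$ have singular values in $[\frac12,2]$. Put $\lambda=\sqrt{8B/(nL_s)}$ and $\delta=B/(n\lambda)=\sqrt{L_sB/(8n)}$, and define

$$x=U^\top w/\lambda,\qquad F_k(w)=\frac Bn\,h_k(x),\qquad\rho_k=B(J-y_k).$$

Then $\nabla F_k=\delta U\nabla h_k$. Each $F_k$ is $L_s$-smooth and $\sqrt{2L_sJB}$-Lipschitz. For large $n$,

$$0\le u_k-B(y_k-y)\le1.\tag{10}$$

**Oracle.** Let $\operatorname{prog}(x)$ be the largest $i\ge0$ with $|x_i|>1$. The coordinates of $\nabla h_k(x)$ beyond $\operatorname{prog}(x)+1$ vanish. Coordinate $i=\operatorname{prog}(x)+1$, if it exists, has size at most $\frac18$. It vanishes unless $i\in I_k$ and $|y-y_k|<5$.

Let $\varpi=\min\{1,\delta^2/\sigma_g^2\}$. The oracle multiplies this coordinate by a fresh $\mathrm{Bernoulli}(\varpi)$ coin divided by $\varpi$, and then applies $\delta U$. It satisfies Assumption 3.2.

### C.2 Unfinished Chains Are Not Stationary

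**Lemma C.1.** Suppose that $|x_N|\le1$, and that $w$ retains appeal or $J=1$. Then $\|\mathbf d_\epsilon(w)\|\gtrsim\delta$.

*Proof.* Let $y^*$ be a center nearest to $y$. We always have $y\le J$. If $y\ge-J$, which is automatic when $J=1$, then $|y-y^*|\le1$.

If $y<-J$, then (10) gives $1-\widetilde F(w)\le e^{-B|y-y^*|}$. At least a third of the clients have $y_k\le0$, so (10) also gives $1-\widetilde F(0)\ge\frac1{12}$. Since $w$ retains appeal, $e^{-B|y-y^*|}\ge\frac1{36}$.

In both cases $|y-y^*|\le4$ and $be^{-B|y-y^*|}\gtrsim\epsilon$. By (10), $q_k\asymp e^{-B|y-y_k|}$, and these weights decay geometrically away from $y^*$. Thus $\nu\lesssim be^{-B|y-y^*|}$. It follows that each parity class of the group at $y^*$ has total weight $\sum\pi_k\gtrsim1$.

It remains to show that $\|\sum_k\pi_k\nabla h_k\|\gtrsim1$.

*Case 1: $\|\nabla S\|\ge\frac12$.* By (9), the norm is at least $(\frac14-\frac18)\sum_k\pi_k\gtrsim1$.

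*Case 2: $\|\nabla S\|<\frac12$.* Now no $|x_i|$ lies in $[\frac32,\frac52]$. Let $i^*$ be the first index with $|x_{i^*}|<\frac32$. It exists because $|x_N|\le1$, and it satisfies $z_{i^*}\ge1$.

We claim that $i^*\le n(y^*+5)$. This is clear for $J=1$. For $J\ge2$, all coordinates exceed $-\frac32$. Then $\alpha(x_i)=1-\frac12\alpha'(x_i)^2$ for $i<i^*$, and $\alpha(x_i)\ge-\frac12\alpha'(x_i)^2$ for all other $i$. Hence $S\ge i^*-2$, and $i^*\le ny+2\le n(y^*+5)$.

In this case $\partial_i\ell_k=-z_i/\ell_k\le0$ for $i\in I_k$, and the other partial derivatives of $\ell_k$ vanish. So both terms of (9) are coordinatewise nonpositive for every client, and no cancellation occurs. The clients at $y^*$ with the parity of $i^*$ share one function $\ell_k$. They have $\beta(y-y_k)=1$ and $\|\nabla\ell_k\|\ge1/\sqrt2$, and their total weight is $\gtrsim1$. ∎

### C.3 The Chain Is Revealed Slowly

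Process the selected clients of each round one after another, and let each see all earlier answers. This only strengthens the algorithm.

**A counter.** Start a counter at $j=0$. At a gradient call to client $k$, increase it by one if $j+1$ has the parity of $k$, $|y_k-j/n|\le5$, and the coin equals 1. The counter depends only on the coins and the client selections.

By parity, a client increases the counter at most once per round. So for $n\ge m$, only clients whose centers are within 6 of the value of $j/n$ at the start of the round can increase it. There are at most $14b$ such clients. The expected final value of the counter is therefore at most

$$14\,T\,\frac{bm}M\min\{1,\tau\varpi\}.$$

Put $Y=bmT/(MJ)$ and choose

$$n=\Big\lceil C_2\min\big\{Y,\ \sqrt{Y\tau L_sB}/\sigma_g\big\}\Big\rceil,\tag{11}$$

where the second entry is infinite if $\sigma_g=0$. For a large absolute constant $C_2$, the expected final value is at most $N/4$. The counter thus ends below $N$ with probability at least $3/4$. Since $B/Y\asymp\Gamma/(mT)$, for large $T$ we have

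$$\delta^2\asymp\sqrt{\frac{\Gamma L_s\sigma_g^2}{m\tau T}}+\frac{\Gamma L_s}{mT}.\tag{12}$$

**Hiding the coordinates.** Draw $U$ with independent $\mathcal N(0,1/d)$ entries. Consider a modified gradient oracle that updates the counter, zeroes all coordinates above it, and then applies $\delta U$. Loss values remain exact.

Fix $i$. Condition on the coins, the selections, the algorithm's seed, and all columns of $U$ except $U_i$. While the counter is below $i$, the answers depend on $U_i$ only through its inner products with the queried points. There are at most $Q=mT(\tau+2)+1$ points, including the output.

Apply Gram–Schmidt to the points chosen while the counter is below $i$. Each resulting unit vector is determined by the earlier inner products, so the coordinate of $U_i$ along it is conditionally $\mathcal N(0,1/d)$. The projection of $U_i$ onto the span of these points therefore has expected squared norm at most $Q/d$. By Markov's inequality, one of these points has $|x_i|>1$ with probability at most $QR^2/(\lambda^2d)$.

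Take a union bound over $i$ and let $d\to\infty$. With probability tending to 1, every point satisfies $\operatorname{prog}(x)\le j$ when it is chosen, and the singular values of $U$ lie in $[\frac12,2]$.

On this event the two oracles give the same answers. Indeed, $y\le j/n$ at every query. Coordinate $j+1$ of the true answer is nonzero only if the coin equals 1, $j+1\in I_k$ and $y>y_k-5$. These conditions make the counter increase, so the modified oracle keeps that coordinate.

By averaging, there is a fixed admissible $U$ for which the true run returns a point with $|x_N|\le1$ with probability at least $1/2$. Lemma C.1 and (12) complete the proof. ∎
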